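# INTERFERENCE AS TRAINING: FITTING AN INTEGER LINEAR LAYER TO A RANDOM FROZEN HEAD WITH ONE QUANTUM LOSS QUERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amplitude amplification can train a network without backpropagation (BP), but it is fast only if the prior already gives large mass to good parameters. We exhibit a training problem where one query suffices although this mass is exponentially small. A linear layer with $n$ inputs and integer weights of polynomially many bits feeds a frozen random black-box head. The head is correct with probability $p\in[1/4,1)$, independently across samples and feature vectors. The $N$ training inputs are arbitrary integer vectors in general position. Our circuit starts from the uniform prior, makes one phase query to the full-batch loss, and otherwise never accesses the data. If $N\le(1-\varepsilon)n/(1-p)$, its output follows the prior conditioned on zero training loss, up to exponentially small error.

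For a symmetric weight matrix we also determine the best limiting training accuracy of algorithms that know the data and make $\exp(o(\sqrt N))$ queries to the head. For $p=1/2$ and $n/N\to\rho\in(0,1/2]$, it is $\frac12+\frac\rho2$ classically and $\frac12+\sqrt{\rho(1-\rho)}$ quantumly. The one-query circuit attains the quantum value. It fits almost $2n$ samples, whereas fitting $(1+\varepsilon)n$ samples classically takes $\exp(\Omega(\sqrt N))$ queries. All results concern training loss and weights on a grid.

## 1 INTRODUCTION

Neural networks are trained by long sequences of forward and backward passes. A quantum computer can evaluate the training loss on a superposition of all weights, so one may hope to replace this sequence by a few coherent evaluations and a measurement.

*Measurement as training* (MaT; Anonymous, 2026) formalizes this hope. It loads a prior over a parameter grid, marks the parameters of small full-batch loss, and applies amplitude amplification (Brassard et al., 2002). The result is a certified sample from the conditioned prior. For priors aligned with the solution set, $O(1)$ queries suffice.

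Three questions remain. *First*, the aligned priors are centered near a known solution. Can $O(1)$ queries suffice from an uninformed start? *Second*, MaT gains quadratically over rejection sampling. Can such a scheme beat every classical method, including those that use BP? *Third*, how well can any quantum method train?

We answer all three for a symmetric linear layer in front of a random frozen head, an idealization of training an adapter through a black-box network. We call the method *interference as training* (IaT). For $p=1/2$ and target loss zero, it consists of four operations on the uniform superposition, followed by a measurement:

$$
(-\mathrm i)^{\mathcal L(\theta)}\ \longrightarrow\ \text{Fourier transform}\ \longrightarrow\ (-\mathrm i)^{\hat s(\xi)}\ \longrightarrow\ \text{inverse Fourier transform}.
$$

Here $\mathcal L$ counts training errors, and $\hat s$ is an efficiently computable function of the frequency $\xi$ that does not depend on the data.

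The mechanism uses the flat directions along which MaT spreads its priors. After the query, the state is a sum over subsets $S$ of the training set. The term of $S$ is constant along the weight directions that the samples in $S$ cannot see. The dimension of this flat space determines $|S|$, and lattice reduction reads that dimension from a single frequency. A phase proportional to $|S|$ then turns the oscillating factor $e^{-\mathrm i\gamma\mathcal L}$ into a Gibbs weight. The circuit never needs to identify $S$.

Our contributions are the following.

- **Method.** IaT trains a dense or symmetric integer layer from the uniform prior with one loss query and polynomially many gates. It needs inputs in general position, enough bits per weight, and a weakly random head (Theorem 1).
- **Theorems.** For a symmetric layer and a fully random head, we find the exact classical and quantum limits on training accuracy with $\exp(o(\sqrt N))$ queries. One query attains the quantum limit (Theorems 2 and 3, Corollary 1).
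- **Scope.** The separation extends to $O(\log N)$-bit weights with modular arithmetic, and to one ordinary neuron on specially constructed inputs. Assuming one-way functions, a version for polynomial-time trainers holds with black-box ReLU heads of polynomial size (Theorem 4).

## 2 PRELIMINARIES

### 2.1 NOTATION AND THE PARAMETER GRID

The training inputs are $x_1,\dots,x_N\in\mathbb Z^n$, with $N\ge n$ and entries at most $B$ in absolute value. We always assume **general position**: any $n$ of the inputs are linearly independent. The labels $y_i$ are arbitrary.

**Definition 1 (Layer and Grid).** A *dense layer* is a matrix $W\in\mathbb Z^{k\times n}$, with $D=kn$ parameters. A *symmetric layer* is a matrix $W=W^\top\in\mathbb Z^{n\times n}$, with $D=n(n+1)/2$ parameters. The parameter vector $\theta$ ranges over

$$\mathcal G=\{-Q/2,\dots,Q/2-1\}^D,$$

where $Q$ is a power of two. The features of sample $i$ are $Wx_i=A_i\theta$, where $A_i$ is an integer matrix with entries at most $B$ in absolute value.

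This is a fixed-point grid with its mesh rescaled to one. Features are computed in ordinary integer arithmetic.

### 2.2 THE FROZEN HEAD AND THE LOSS

The head receives a sample and its feature vector $z$, and predicts a label. Let $c_i(z)\in\{0,1\}$ indicate that it predicts $y_i$ on sample $i$. We call $(i,z)$ a *cell*, with $z$ ranging over a finite integer box that contains all features of grid points. The full-batch loss and the training accuracy are

$$\mathcal L(\theta)=\sum_{i=1}^N\bigl(1-c_i(A_i\theta)\bigr),\qquad \operatorname{acc}(\theta)=1-\mathcal L(\theta)/N .$$

Fix $p\in[1/4,1)$.

**Assumption 1 (Weakly Random Head).** The functions $c_1,\dots,c_N$ are independent, and $\Pr[c_i(z)=1]=p$ for every cell. For some integer $R\ge1$, the two bits $c_i(z)$ and $c_i(z')$ are independent whenever $\|z-z'\|_\infty\ge R$.

**Assumption 2 (Fully Random Head).** All bits $c_i(z)$ are independent Bernoulli($p$) variables.

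Assumption 2 implies Assumption 1 with $R=1$. A uniformly random binary classifier satisfies it with $p=1/2$ for every labeling. Under either assumption, the zero-loss set has expected uniform mass $p^N$, so amplitude amplification from the uniform prior takes exponentially many steps.

Probabilities below are over the head and the randomness of the algorithm.

### 2.3 THE ORACLE HIERARCHY

**Definition 2 (Loss Query).** A loss query applies $|\theta\rangle\mapsto e^{-\mathrm i\gamma\mathcal L(\theta)}|\theta\rangle$ for a chosen angle $\gamma$.

It can be implemented by one reversible forward pass over the data and the uncomputation of that pass.

**Definition 3 (Head Query).** A classical head query returns $c_i(z)$ for a chosen cell. A quantum head query applies $|i,z,v\rangle\mapsto|i,z,v\oplus c_i(z)\rangle$.

Our algorithm uses only a loss query. Our lower bounds allow head queries, full knowledge of the data, and unlimited computation. A loss query can be simulated by $2N$ quantum head queries.

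**Remark 1 (Backpropagation).** Suppose the head is extended to real features so that polynomially many cells determine its value and derivatives at a point. Then a forward or backward pass costs polynomially many head queries. The classical lower bound therefore covers gradient methods, provided their final weights lie on the grid.

## 3 INTERFERENCE AS TRAINING (IaT): THEORETICAL ANALYSIS

### 3.1 THE IaT ALGORITHM AND ITS GUARANTEES

Set

$$H=(DB)^D,\quad M=2^{D+1}H,\quad J=10\cdot2^N(3M)^D,\quad K=2RJM,\quad Q_0=2^NDHK^2 .$$

We assume $Q\ge Q_0$ throughout. This requires $\log Q_0=O\bigl(N+\log R+D^2\log(2DB)\bigr)$ bits per weight. For $0\le s\le n$, define the strictly decreasing *rank profile*

$$r(s)=k(n-s)\ \text{ (dense)},\qquad r(s)=\tfrac12(n-s)(n-s+1)\ \text{ (symmetric)}.$$

**Definition 4 (Sample Counter).** For a frequency $\xi\in\{0,\dots,Q-1\}^D$, run the LLL algorithm on the lattice

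$$\Gamma_\xi=\bigl\{\bigl(u,\;K(\langle \xi,u\rangle/Q+v)\bigr):u\in\mathbb Z^D,\ v\in\mathbb Z\bigr\}.$$

Let $\hat r(\xi)$ be the number of vectors of length at most $M$ in the reduced basis. Let $\hat s(\xi)$ be the $s$ with $r(s)=\hat r(\xi)$, or $0$ if there is none.

**Definition 5 (IaT).** Given $t\in(0,1-p]$, choose $\gamma$ with $4p(1-p)\sin^2(\gamma/2)=t$. This is possible because $p\ge1/4$. Put

$$a=1-p+pe^{\mathrm i\gamma},\qquad b=\sqrt{p(1-p)}\,(e^{\mathrm i\gamma}-1),\qquad \beta=\arg a-\arg b .$$

1. Prepare the uniform superposition on $\mathcal G$.
2. Make one loss query with angle $\gamma$.
3. Apply the Fourier transform on $\mathbb Z_Q^D$, multiply $|\xi\rangle$ by $e^{\mathrm i\beta\hat s(\xi)}$, and invert the transform.
4. Measure, and return the outcome $\hat\theta$.

The parameter $t$ sets a temperature. Define

$$\alpha(t)=\Bigl(\sqrt{p(1-t)}+\sqrt{(1-p)t}\Bigr)^2,\qquad \pi_t(\theta)\propto\left(\frac{p\,(1-\alpha(t))}{(1-p)\,\alpha(t)}\right)^{\mathcal L(\theta)} .$$

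On $[0,1-p]$, the function $\alpha$ increases from $p$ to $1$. With $0^0=1$, the law $\pi_{1-p}$ is the uniform prior conditioned on zero loss.

**Theorem 1 (One-Query Training).** *Consider a dense or symmetric layer under Assumption 1. Let $t\in(0,1-p]$ and*

$$\eta=4\Pr[\operatorname{Bin}(N,t)>n]+2^{2-N}.$$

*In particular, $\eta\le4e^{-2\varepsilon^2N}+2^{2-N}$ if $t\le n/N-\varepsilon$. The following hold.*

- ***Cost.*** *IaT uses one loss query and $\operatorname{poly}(N,D,\log Q)$ one- and two-qubit gates. Given the size bounds and $p,t,R$, these gates do not depend on the inputs, the labels or the head.*
- ***Output Law.*** *The total variation distance between the output law and $\pi_t$ has expectation at most $\sqrt\eta$ over the head. The distance is counted as $1$ if $\pi_t$ is undefined.*
- ***Accuracy.*** *For every $\varepsilon>0$, $\Pr[\operatorname{acc}(\hat\theta)<\alpha(t)-\varepsilon]\le2\eta+2e^{-2\varepsilon^2N}$.*
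- ***Zero Loss.*** *If $t=1-p$, then $\Pr[\mathcal L(\hat\theta)>0]\le\eta$.*

One classical evaluation of $\mathcal L(\hat\theta)$ then certifies the output.

*Proof sketch.* Write $e^{\mathrm i\gamma c_i}=a+bg_i$, where $g_i$ has mean zero and variance one. The query produces $\prod_i(a+bg_i)$. For $|S|\le n$, the counter equals $|S|$ on almost all of the Fourier mass of $\prod_{i\in S}g_i$. Step 3 therefore replaces $b$ by $e^{\mathrm i\beta}b$ in all $N$ factors at once. The result is $\prod_i(\sqrt{1-t}+\sqrt t\,g_i)$, whose square is proportional to $\pi_t$. The full proof is in Appendix B. □

### 3.2 EXACT LIMITS FOR A SYMMETRIC LAYER

In Theorems 2 and 3, the layer is symmetric and Assumption 2 holds. The algorithms know the data and return a point of $\mathcal G$. The tolerance $\varepsilon$ and the query budget $T$ satisfy

$$0<\varepsilon\le\tfrac12,\qquad \varepsilon N\ge2,\qquad T+N\le\exp\bigl(\varepsilon^2\sqrt N/8\bigr).\tag{1}$$

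**Theorem 2 (Classical Limit).**

- ***Upper Limit.*** *A randomized algorithm with $T$ head queries reaches accuracy $p+(1-p)\frac nN+3\varepsilon$ with probability at most $e^{-\varepsilon^2N}$.*
- ***Attainment.*** *A polynomial-time algorithm with $nN$ head queries reaches accuracy $p+(1-p)\frac nN-\varepsilon$, except with probability $n(1-p)^N+e^{-2\varepsilon^2N}$.*

*Proof sketch.* Symmetry forces $\langle x_j,Wx_i\rangle=\langle x_i,Wx_j\rangle$. These pairwise checks imply that any $T$ cells overlap heavily with only quasi-polynomially many matrices. On each such matrix, the cells not yet queried are correct at the chance rate. The full proof is in Appendix C.2. □

**Theorem 3 (Quantum Limit).** *Suppose $\tau:=\frac nN+2\varepsilon\le1-p$. A quantum algorithm with $T$ head queries reaches accuracy $\alpha(\tau)+\varepsilon$ with probability at most $e^{-\varepsilon^3N/16}$.*

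*Proof sketch.* Purify the head, so that each query disturbs at most one cell. By an uncertainty principle, the stated accuracy requires more than $\tau N$ disturbed cells of the output. Few matrices can cross that level at a given query, and each has exponentially small success amplitude when it crosses. The full proof is in Appendix C.3. □

**Corollary 1 (One Query Is Optimal).** *Consider a symmetric layer under Assumption 2. Fix $p$, and let $N\to\infty$ with $n/N\to\rho\in(0,1]$. Algorithms with $\exp(o(\sqrt N))$ head queries have the following limits.*

| | Best limiting accuracy | Threshold for zero loss |
|---|---|---|
| Classical | $p+(1-p)\rho$ | $N\sim n$ |
| Quantum | $\alpha(\min\{\rho,1-p\})$ | $N\sim n/(1-p)$ |

*IaT attains the quantum row with one loss query.*

For example, at $p=1/2$ and $N=10n$, the two limits are $55\%$ and $80\%$. At $p=0.9$, one quantum query fits almost ten times as many samples as any classical algorithm within the budget.

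### 3.3 FEWER BITS, ONE NEURON, AND ReLU HEADS

**Theorem 4 (Variants).**

- ***Low Precision.*** *Let $q\in[N,2N]$ be prime, and let the inputs be in general position in $\mathbb F_q^n$. Let the layer consist of $k=n(n+1)/2+N$ symmetric matrices over $\mathbb F_q$, and let a fully random head read $(W_1x_i,\dots,W_kx_i)$. Then Theorems 1–3 hold, with Gaussian elimination in place of LLL. Each weight has $O(\log N)$ bits.*
- ***One Neuron.*** *For every symmetric instance there are integer inputs $\tilde x_i\in\mathbb Z^D$ of polynomial bit length with the following property. Theorems 1–3 hold, with the same $n$, grid and circuit, for the neuron $\langle\theta,\tilde x_i\rangle$ under a fully random head.*
- ***ReLU Heads.*** *Consider a symmetric layer with binary labels, $p=1/2$ and $\log Q=\operatorname{poly}(N)$. Assume one-way functions secure against polynomial-size classical circuits. There is an efficiently samplable family of polynomial-size ReLU heads for which Theorem 1 holds and the following is true. For fixed $\varepsilon>0$, every polynomial-time classical trainer with black-box access to head values and input derivatives reaches accuracy $\frac12+\frac n{2N}+3\varepsilon$ on the grid with negligible probability.*

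## 4 RELATED WORK

**Regev's reduction.** Building on Regev (2005), Yamakawa & Zhandry (2022) proved a random-oracle separation for finding a folded Reed–Solomon codeword whose symbols all pass random tests. Decoded quantum interferometry (Jordan et al., 2025) treats approximate optimization, and $\alpha$ is its semicircle function. Kramer et al. (2026) extend the oracle separation to approximate optimization. Briaud et al. (2025) observed that limited independence suffices on the quantum side. Our classical value is that of Prange's algorithm (1962), and our passage from a list bound to a classical lower bound follows Yamakawa and Zhandry.

These are the closest results, and neither formula in Corollary 1 is new as a formula. Those algorithms access each constraint separately, know the code, and need an efficient decoder for its dual. IaT queries one scalar once, does not know the code, and works for all integer data in general position. We also know of no earlier proof that the semicircle value limits all quantum query algorithms for such a problem.

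**Few-query search.** Step 3 generalizes the single-step algorithm of Hogg (1998) for 1-SAT, with a lattice rank in place of Hamming weight. On each sample it performs the one-query search of Chi & Kim (1999). IaT has the form of depth-one QAOA with a nonstandard mixer. Montanaro & Zhou (2024) obtain a separation of $O(1)$ versus almost linearly many queries for depth-one QAOA on planted symmetric costs. Oracle separations at constant depth appear in *The Power of Depth in QAOA* (2026). Leng et al. (2025) give subexponential separations for adiabatic optimization of constructed objectives.

**Tools.** Kuperberg (2025) used LLL on Fourier samples to find hidden subgroups of deficient rank in $\mathbb Z^D$, and Lemma 3 adapts that idea. Its finite-field version resembles interleaved decoding (Metzner & Kapturowski, 1990). The map $W\mapsto(Wx_i)_i$ for symmetric $W$ is the key-distribution code of Blom (1984). The sampling argument in Lemma 4 is in the style used for free games (Aaronson et al., 2014). Theorem 3 uses the compressed oracle of Zhandry (2019), in the form for product distributions of Hamoudi & Magniez (2021). Uncertainty principles like Lemma 5 appear in Polyanskiy & Samorodnitsky (2019).

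## 5 DISCUSSION: WHAT PAYS FOR THE SPEEDUP?

MaT relies on a prior aligned with a solution. IaT relies on two other properties: the loss is a sum over samples, and each sample sees only a linear image of the weights. A threshold bit does not factor over samples, while the phase $e^{-\mathrm i\gamma\mathcal L}$ does.

The result has definite limits. The hard heads are random and vary at the scale of the grid, so the lower bounds do not address smooth landscapes or real-valued weights. They are query bounds of size $\exp(\Omega(\sqrt N))$. We claim no classical lower bound for dense layers on general data. The precision needed without modular arithmetic is polynomial but large. Finally, a random head permits memorization only, so nothing here concerns generalization.

## 6 CONCLUSION

For a symmetric integer layer under a random frozen head, one loss query trains from the uniform prior beyond the reach of every classical algorithm with $\exp(o(\sqrt N))$ queries. Further quantum queries within that budget do not improve the limiting accuracy. Two problems remain open: a classical lower bound for dense layers on random high-precision data, and a one-query algorithm for low-precision weights in ordinary arithmetic.

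## A APPENDIX OUTLINE

Appendix B proves Theorem 1. Appendix C proves Theorems 2 and 3 and Corollary 1. Appendix D proves Theorem 4. Besides Hoeffding's inequality, we use two published results.

**LLL** (Lenstra et al., 1982, Propositions 1.12 and 1.26). A deterministic polynomial-time algorithm computes a basis $b_1,\dots,b_{D+1}$ of a given rational lattice of rank $D+1$ with the following property. If the lattice contains $r$ linearly independent vectors of length at most $X$, then $b_1,\dots,b_r$ have length at most $2^{D/2}X$.

**Pseudorandom functions** (Goldreich et al., 1986; Håstad et al., 1999). If one-way functions secure against polynomial-size circuits exist, then so do pseudorandom functions secure against such circuits, for any polynomial input length.

## B FULL PROOFS FOR THE ONE-QUERY ALGORITHM

Write $e(x)=e^{2\pi\mathrm ix}$, and let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. We identify $\mathcal G$ with $\mathbb Z_Q^D$ and write $\oplus$ for its addition. States are functions on $\mathcal G$, with

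$$\|f\|^2=\mathbb E_\theta|f(\theta)|^2,\qquad \hat f(\xi)=\mathbb E_\theta f(\theta)\,e(-\langle\xi,\theta\rangle/Q),$$

where $\theta$ is uniform. An unsubscripted $\mathbb E$ is over the head. For $S\subseteq\{1,\dots,N\}$, put

$$g_i(\theta)=\frac{c_i(A_i\theta)-p}{\sqrt{p(1-p)}},\qquad g_S=\prod_{i\in S}g_i,\qquad \Lambda_S=\{u\in\mathbb Z^D:A_iu=0\text{ for all }i\in S\}.$$

We have $\mathbb E\,g_S(\theta)^2=1$ for every $\theta$. By Parseval's identity, $\mu_S(\xi):=\mathbb E|\hat g_S(\xi)|^2$ is a probability distribution.

### B.1 COUNTING SAMPLES FROM ONE FREQUENCY

**Lemma 1 (Flat Lattices).** *If $|S|\le n$, then $\Lambda_S$ has rank $r(|S|)$. It contains that many linearly independent vectors of $\ell_1$ norm at most $H$.*

*Proof.* The inputs in $S$ span a subspace $U\subseteq\mathbb Q^n$ of dimension $|S|$. Dense matrices that vanish on $U$ are the linear maps $\mathbb Q^n/U\to\mathbb Q^k$. Symmetric matrices that vanish on $U$ are the symmetric bilinear forms on $\mathbb Q^n/U$. This gives the rank.

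Stack the $A_i$ for $i\in S$, and let $h$ be the rank of the resulting matrix. The case $h=D$ is empty. Otherwise Cramer's rule gives $D-h$ independent kernel vectors, whose entries are zero or, up to sign, $h\times h$ minors. By Hadamard's inequality, each has $\ell_1$ norm at most $D\cdot D^{(D-1)/2}B^D\le H$. □

**Lemma 2 (Characteristic Function).** *For $u\in\mathbb Z^D$, let $\chi_S(u)=\sum_\xi\mu_S(\xi)\,e(\langle\xi,u\rangle/Q)$. This number is real, and:*

1. *If $u\in\Lambda_S$, then $\chi_S(u)\ge1-2\|u\|_1/Q$.*
2. *If $\|A_iu\|_\infty\ge R$ for some $i\in S$, then $|\chi_S(u)|\le\|u\|_1/Q$.*

*Proof.* Parseval's identity gives

$$\chi_S(u)=\mathbb E_\theta\,\mathbb E\bigl[g_S(\theta\oplus u)\,g_S(\theta)\bigr].$$

The inner expectation lies in $[-1,1]$ by Cauchy–Schwarz. Outside a fraction $\|u\|_1/Q$ of the grid, we have $\theta\oplus u=\theta+u$. At such points the inner expectation equals $\prod_{i\in S}\mathbb E[g_i(\theta+u)g_i(\theta)]$. In case 1 every factor is one. In case 2 some factor is zero, by Assumption 1. □

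**Lemma 3 (The Counter Is Correct).** *If $|S|\le n$, then $\Pr_{\xi\sim\mu_S}[\hat s(\xi)\ne|S|]\le2^{-N}$.*

*Proof.* Write $\omega=\xi/Q$ and $r=r(|S|)$. Let $u_1,\dots,u_r$ be the vectors of Lemma 1.

*Step 1: flat directions give near-integer products with $\omega$.* We have $1-\cos2\pi x\ge8\|x\|_{\mathbb T}^2$. Lemma 2 therefore gives $\mathbb E_\xi\|\langle\omega,u_j\rangle\|_{\mathbb T}^2\le H/(4Q)$. By Markov's inequality and a union bound,

$$\|\langle\omega,u_j\rangle\|_{\mathbb T}\le1/K\quad\text{for all }j\le r,\tag{2}$$

except with probability $DHK^2/(4Q)\le2^{-N-2}$.

*Step 2: other short vectors do not.* Fix $u\notin\Lambda_S$ with $\|u\|_\infty\le M$. Some $A_iu$ with $i\in S$ is a nonzero integer vector. For integers $0<|j|<J$, Lemma 2 thus gives

$$|\chi_S(jRu)|\le JRDM/Q\le1/J .$$

Let $F(x)=\bigl|J^{-1}\sum_{j=0}^{J-1}e(jx)\bigr|^2$. Expanding the square yields $\mathbb E_\xi F(R\langle\omega,u\rangle)\le2/J$. Also $F(x)\ge4/\pi^2>2/5$ whenever $\|x\|_{\mathbb T}\le1/(2J)$. Since $M/K=1/(2RJ)$, it follows that

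$$\Pr\bigl[\|\langle\omega,u\rangle\|_{\mathbb T}\le M/K\bigr]\le5/J .$$

There are at most $(3M)^D$ choices of $u$. Hence

$$\|\langle\omega,u\rangle\|_{\mathbb T}>M/K\quad\text{for all }u\notin\Lambda_S\text{ with }\|u\|_\infty\le M,\tag{3}$$

except with probability $5(3M)^D/J=2^{-N-1}$.

*Step 3: (2) and (3) imply $\hat r=r$.* By (2), the lattice $\Gamma_\xi$ contains $r$ independent vectors of length at most $H+1\le2H$. The first $r$ reduced basis vectors then have length at most $2^{D/2+1}H\le M$. Thus $\hat r\ge r$.

By (3), every vector of $\Gamma_\xi$ of length at most $M$ lies in the sublattice $\Gamma'$ defined by $u\in\Lambda_S$. This sublattice meets the last coordinate axis in $K\mathbb Z$, and its projection along that axis is $\Lambda_S$. It therefore has rank $r+1$ and covolume $K\det\Lambda_S$. This is at least $K$, because the Gram determinant of an integer lattice is a positive integer.

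If $\Gamma'$ contained $r+1$ independent vectors of length at most $M$, its covolume would be at most $M^{r+1}\le M^{D+1}<K$. Thus $\hat r\le r$. □

### B.2 PROOF OF THEOREM 1

The Fourier transform on $\mathbb Z_Q^D$ has a circuit of polynomial size. The counter is computed reversibly, used to apply a phase, and uncomputed. It does not refer to the data. This proves the cost statement.

By the definitions of $a$ and $b$, we have $e^{\mathrm i\gamma c_i(A_i\theta)}=a+bg_i(\theta)$ and $|b|^2=t$. Taking the expected squared modulus gives $|a|^2=1-t$. Up to a global phase, the state after the query is

$$\prod_i(a+bg_i)=\sum_Sa^{N-|S|}b^{|S|}g_S .$$

Let $U$ be the unitary of step 3 of Definition 5. We compare the final state $\Psi$ with a target $\Phi$:

$$\Psi=\sum_Sa^{N-|S|}b^{|S|}\,Ug_S,\qquad \Phi=\sum_Sa^{N-|S|}b^{|S|}e^{\mathrm i\beta|S|}g_S=e^{\mathrm iN\arg a}\prod_i\bigl(\sqrt{1-t}+\sqrt t\,g_i\bigr).$$

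If $S\ne S'$, then $\mathbb E[g_S(\theta)g_{S'}(\theta')]=0$ for all $\theta,\theta'$, since an index in the symmetric difference contributes an independent factor of mean zero. The unitary $U$ does not depend on the head, so all cross terms vanish:

$$\mathbb E\|\Psi-\Phi\|^2=\sum_S(1-t)^{N-|S|}t^{|S|}\;\mathbb E\bigl\|(U-e^{\mathrm i\beta|S|})g_S\bigr\|^2 .$$

The last expectation is at most $4\Pr_{\xi\sim\mu_S}[\hat s(\xi)\ne|S|]$. We use Lemma 3 when $|S|\le n$ and the bound $4$ otherwise. This gives

$$\mathbb E\|\Psi-\Phi\|^2\le\eta.\tag{4}$$

The square of the factor $\sqrt{1-t}+\sqrt t\,g_i$ equals $\alpha(t)/p$ when sample $i$ is correct. It equals $(1-\alpha(t))/(1-p)$ otherwise. Hence $|\Phi|^2$ is proportional to $\pi_t$.

*Output law.* If $\Phi\ne0$, the trace distance between $\Psi$ and $\Phi/\|\Phi\|$ equals the distance from $\Psi$ to the line $\mathbb C\Phi$. This is at most $\|\Psi-\Phi\|$, and it bounds the total variation distance after measurement. If $\Phi=0$, then $\|\Psi-\Phi\|=1$. Now apply (4) and Jensen's inequality.

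*Accuracy.* Let $\Pi$ project onto the parameters with accuracy below $\alpha(t)-\varepsilon$. For fixed $\theta$, weighting the head by $|\Phi(\theta)|^2$ makes the bits $c_i(A_i\theta)$ independent Bernoulli($\alpha(t)$). Hoeffding's inequality gives $\mathbb E\|\Pi\Phi\|^2\le e^{-2\varepsilon^2N}$. Finally,

$$\|\Pi\Psi\|^2\le2\|\Psi-\Phi\|^2+2\|\Pi\Phi\|^2 .$$

*Zero loss.* If $t=1-p$, then $\Phi$ vanishes wherever $\mathcal L>0$. The probability of measuring such a point is at most $\|\Psi-\Phi\|^2$. □

## C FULL PROOFS OF THE LIMITS

The *cells of $W$* are the $N$ cells $(i,Wx_i)$. Put

$$m=\lceil n+\varepsilon N\rceil,\qquad \ell=\exp\bigl(2\ln^2(T+N)/\varepsilon\bigr).$$

Condition (1) gives $N\ge4$, $m+1\le n+2\varepsilon N$ and $\ell\le e^{\varepsilon^3N/32}$.

### C.1 A LIST BOUND FOR SYMMETRIC MATRICES

**Lemma 4 (List Bound).** *Let $C$ be a set of at most $T+N$ cells. At most $\ell$ symmetric matrices have $m$ or more of their cells in $C$. This holds over any field.*

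*Proof.* Call two cells $(i,z)$ and $(j,z')$ *compatible* if $\langle x_j,z\rangle=\langle x_i,z'\rangle$. Let $C_W$ be the set of cells of $W$ that lie in $C$, and suppose $|C_W|\ge m$. Any two cells of $C_W$ are compatible, because $W$ is symmetric.

Take $(i,z)\in C\setminus C_W$, so that $z-Wx_i\ne0$. This cell is compatible with $(j,Wx_j)$ exactly when $\langle x_j,z-Wx_i\rangle=0$. By general position, this holds for at most $n-1$ indices $j$. Since $m\le|C_W|\le N$, the cell is incompatible with at least an $\varepsilon$ fraction of $C_W$.

Draw $h=\lfloor\ln(T+N)/\varepsilon\rfloor+1$ independent uniform elements of $C_W$. The expected number of cells of $C\setminus C_W$ compatible with all of them is at most $(T+N)e^{-\varepsilon h}<1$. So for some $h$-tuple of cells of $C$, the cells of $C$ compatible with the whole tuple are exactly those of $C_W$.

This tuple determines $C_W$. In turn, $C_W$ gives the values of $W$ on $n$ independent inputs, so it determines $W$. There are at most $(T+N)^h\le\ell$ tuples. □

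### C.2 PROOF OF THEOREM 2

*Upper limit.* Call $W$ *good* if it has the stated accuracy. Since $m\le n+2\varepsilon N$, a good $W$ has at least $m+p(N-m)+\varepsilon N$ correct cells. If $m\ge N$ this number exceeds $N$, so assume $m<N$.

Fix the coins of the algorithm. Make it query all cells of its output at the end, and suppress repeated queries. It then makes at most $T+N$ queries.

Say that $W\in\mathcal G$ becomes *exposed* when $m$ of its cells have been queried. At that moment its other $N-m$ bits are independent Bernoulli($p$), conditionally on the history. By Hoeffding's inequality,

$$\Pr[W\text{ is exposed and good}]\le e^{-2\varepsilon^2N}\Pr[W\text{ is exposed}].$$

The output is always exposed. By Lemma 4, at most $\ell$ matrices are exposed in any run. Summing over $W$ bounds the success probability by $\ell e^{-2\varepsilon^2N}\le e^{-\varepsilon^2N}$.

*Attainment.* Let $X$ be the matrix with rows $x_1,\dots,x_n$, let $\Delta=\det X\ne0$, and let $u_1,\dots,u_n$ be the columns of the adjugate of $X$. For integers $k_1,\dots,k_n$, the matrix

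$$W=\sum_{j\le n}k_ju_ju_j^\top\quad\text{satisfies}\quad Wx_j=k_j\Delta u_j\quad(j\le n).$$

For each $j$, try $k_j=1,\dots,N$ until $c_j(k_j\Delta u_j)=1$. All $n$ searches succeed, except with probability $n(1-p)^N$. The entries of $W$ are at most $nNH^2<Q/2$ in absolute value, so $W$ lies on the grid. The other $N-n$ samples were never queried and are correct independently with probability $p$. Hoeffding's inequality completes the proof. □

### C.3 PROOF OF THEOREM 3

On one qubit, define

$$|\phi\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle,\qquad \mathsf c=|1\rangle\langle1|,\qquad \mathsf d=I-|\phi\rangle\langle\phi| .$$

We call the qubit *correct* in the range of $\mathsf c$ and *disturbed* in the range of $\mathsf d$.

**Lemma 5 (Uncertainty Principle).** *On $N$ qubits, let $G$ project onto $\sum_i\mathsf c_i\ge(\alpha(\tau)+\varepsilon)N$, and let $E$ project onto $\sum_i\mathsf d_i\le\tau N$. If $\varepsilon\le\tau\le1-p$, then*

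$$\|GE\|\le\zeta:=e^{-\varepsilon^3N/16}.$$

*Proof.* The function

$$\alpha(t)=p+(1-2p)t+2\sqrt{p(1-p)\,t(1-t)}$$

is concave on $[0,1]$. Let $\kappa=\alpha'(\tau)$, which is nonnegative because $\tau\le1-p$. Differentiating and using $p\ge1/4$ gives $\kappa\le\frac12+\frac1{2\sqrt\tau}$. Hence $(1+\kappa)^2\le4/\tau\le4/\varepsilon$.

Let $v$ be a unit vector of one qubit, and put $t=\langle v|\mathsf d|v\rangle$. Expanding $v$ in $|\phi\rangle$ and its orthogonal complement gives $|\langle1|v\rangle|\le\sqrt{p(1-t)}+\sqrt{(1-p)t}$. Therefore $\langle v|\mathsf c|v\rangle\le\alpha(t)\le\alpha(\tau)+\kappa(t-\tau)$. Equivalently,

$$\mathsf c-\kappa\mathsf d\preceq\bigl(\alpha(\tau)-\kappa\tau\bigr)I .$$

Let $\lambda=\varepsilon/(2(1+\kappa)^2)$ and $x=\lambda(1+\kappa)\le1$. The operator $e^{\lambda\mathsf c}e^{-\lambda\kappa\mathsf d}$ differs from the positive semidefinite operator $I+\lambda(\mathsf c-\kappa\mathsf d)$ by at most $e^x-1-x\le x^2$ in norm. Thus

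$$\|e^{\lambda\mathsf c}e^{-\lambda\kappa\mathsf d}\|\le\exp\bigl(\lambda(\alpha(\tau)-\kappa\tau)+x^2\bigr).$$

Now factor

$$GE=\bigl(Ge^{-\lambda\sum\mathsf c_i}\bigr)\bigl(e^{\lambda\mathsf c}e^{-\lambda\kappa\mathsf d}\bigr)^{\otimes N}\bigl(e^{\lambda\kappa\sum\mathsf d_i}E\bigr).$$

The outer factors have norms at most $e^{-\lambda(\alpha(\tau)+\varepsilon)N}$ and $e^{\lambda\kappa\tau N}$. Multiplying the three bounds gives

$$\|GE\|\le e^{(x^2-\lambda\varepsilon)N}=e^{-\varepsilon^2N/(4(1+\kappa)^2)}\le\zeta .\qquad\square$$

**Purification.** Represent the head by one qubit per cell, each initially in $|\phi\rangle$. A query is the unitary $O$ that adds the addressed qubit to the answer bit. This reproduces the joint law of the head and the output. All other operations act only on the registers of the algorithm, and we defer measurements to the end.

Expand the head register in the product basis formed from $|\phi\rangle$ and $|\phi^\perp\rangle$. One query changes the set of disturbed cells by at most one element. So every state of the computation is supported on basis vectors with at most $T$ disturbed cells.

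For $W\in\mathcal G$, define the following projectors on the $N$ cells of $W$:

- $G_W$ projects onto at least $(\alpha(\tau)+\varepsilon)N$ correct cells.
- $E_{W,j}$ projects onto exactly $j$ disturbed cells.
- $P_W=\sum_{j>m}E_{W,j}$.

The projector $G_W$ commutes with $O$. Since $m+1\le\tau N$, Lemma 5 gives

$$\Bigl\|G_W\sum_{j\le m+1}E_{W,j}\Bigr\|\le\zeta.\tag{5}$$

**Progress.** For a state $\psi$, put

$$V(\psi)=\Bigl(\sum_{W\in\mathcal G}\|G_WP_W\psi\|^2\Bigr)^{1/2}.$$

Initially $V=0$, and unitaries on the registers of the algorithm leave $V$ unchanged. For a query,

$$G_WP_WO\psi=O\,G_WP_W\psi+G_W[P_W,O]\psi .$$

A query changes the number of disturbed cells of $W$ by at most one. Hence

$$[P_W,O]=E_{W,m+1}OE_{W,m}-E_{W,m}OE_{W,m+1}.$$

The two terms have orthogonal ranges, both covered by (5). So

$$\|G_W[P_W,O]\psi\|\le\zeta\,\|(E_{W,m}+E_{W,m+1})\psi\| .$$

All the projectors $E_{W,j}$ are diagonal in the product basis above. Applying Lemma 4 to the disturbed set of each basis vector yields

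$$\sum_W\|(E_{W,m}+E_{W,m+1})\psi\|^2\le\ell .$$

By Minkowski's inequality, $V(O\psi)\le V(\psi)+\zeta\sqrt\ell$. The final state $\psi$ therefore satisfies $V(\psi)\le T\zeta\sqrt\ell$.

**Success probability.** Let $\Pi_W$ project the output register onto $W$. The square root of the success probability is

$$\Bigl(\sum_W\|G_W\Pi_W\psi\|^2\Bigr)^{1/2}\le V(\psi)+\Bigl(\sum_W\|G_W(I-P_W)\Pi_W\psi\|^2\Bigr)^{1/2}\le T\zeta\sqrt\ell+\zeta .$$

The last step uses (5) and $\sum_W\|\Pi_W\psi\|^2=1$. Since $T+1\le\sqrt\ell$, the success probability is at most

$$\ell^2\zeta^2\le e^{\varepsilon^3N/16-\varepsilon^3N/8}=e^{-\varepsilon^3N/16}.\qquad\square$$

### C.4 PROOF OF COROLLARY 1

For fixed $\varepsilon$, a budget of $\exp(o(\sqrt N))$ satisfies (1) for large $N$. Letting $\varepsilon\to0$ in Theorem 2 gives the classical accuracy. Theorem 3 and the continuity of $\alpha$ give the quantum upper limit when $\rho<1-p$. Otherwise that limit is $1$ and there is nothing to prove. Theorem 1 attains the limit with $t=\min\{n/N-N^{-1/3},\,1-p\}$.

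The classical limit is below $1$ when $\rho<1$, and the algorithm of Theorem 2 fits all samples with high probability when $N=n$. The quantum limit is below $1$ when $\rho<1-p$, and Theorem 1 gives zero loss with high probability when $\rho>1-p$. □

## D PROOF OF THEOREM 4

**Low precision.** Let $d=n(n+1)/2$. Let $\Lambda_S\subseteq\mathbb F_q^d$ be the space of symmetric matrices that vanish on the inputs in $S$. As in Lemma 1, it has dimension $r(|S|)$ for $|S|\le n$.

There are now no boundary terms in Lemma 2, so $\chi_S$ is exactly the indicator of $\Lambda_S^k$. A sample from $\mu_S$ therefore consists of $k$ independent uniform vectors $\xi_1,\dots,\xi_k\in\Lambda_S^\perp$. By a union bound over hyperplanes, they span $\Lambda_S^\perp$ except with probability $q^{d-k}\le2^{-N}$. So

$$\hat r=d-\dim\operatorname{span}(\xi_1,\dots,\xi_k)$$

satisfies Lemma 3, and Appendix B.2 applies unchanged. Each Fourier transform over $\mathbb F_q$ takes $\operatorname{poly}(q)$ gates.

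In Lemma 4, call two cells compatible if the condition holds in all $k$ components. A cell outside $C_W$ differs from the corresponding cell of $W$ in some component. It is therefore still compatible with at most $n-1$ cells of $W$. The two lower bounds follow as before. The classical algorithm uses the first matrix only, and its $N$ trial values are distinct because $q\ge N$.

**One neuron.** Put $P=2DBQ$ and $\tilde x_i=A_i^\top(1,P,\dots,P^{n-1})^\top$. Then

$$\langle\theta,\tilde x_i\rangle=\sum_{j=1}^nP^{j-1}(A_i\theta)_j .$$

On the grid, $|(A_i\theta)_j|<P/2$. So this integer and the vector $A_i\theta$ determine each other. The cells that affect the loss are thus in explicit bijection with those of the symmetric instance. All other cells are independent of the loss and can be simulated by internal randomness. The two problems are equivalent.

**ReLU heads.** After a translation, all features lie in $Z=\{0,\dots,2^s-1\}^n$ for some $s=\operatorname{poly}(N)$. Let the predicted label be

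$$h_i(z)=f(i,z)\oplus a_i(z).$$

Here $f$ is a pseudorandom function with security parameter $N$. The $a_i$ are independent uniform affine functions over $\mathbb F_2$ of the bits of $z$. For each fixed $f$, Assumption 1 holds with $p=1/2$ and $R=1$, so Theorem 1 applies.

We realize $h_i$ by a ReLU network, using standard bit-extraction and folding gadgets. The ramp $\operatorname{ReLU}(2x+\frac32)-\operatorname{ReLU}(2x+\frac12)$ takes values in $[0,1]$. It equals $0$ for $x\le-\frac34$ and $1$ for $x\ge-\frac14$. Comparing with successive powers of two and subtracting therefore extracts the bits of the nearest point of $Z$, whenever each coordinate is within $\frac14$ of that point.

A NAND gate is $1-\operatorname{ReLU}(u+v-1)$, which maps $[0,1]^2$ to $[0,1]$. We obtain a polynomial-size network $C_i:\mathbb R^n\to[0,1]$ that equals $h_i(z)$ within $\ell_\infty$ distance $\frac14$ of each $z\in Z$.

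The distance from a real number to $\{0,\dots,2^s-1\}$ can be computed with $s+1$ absolute values, by repeatedly folding the progression about its midpoint. Hence

$$w(z)=\operatorname{ReLU}\bigl(1-4\operatorname{dist}_{\ell_1}(z,Z)\bigr),\qquad F_i=\operatorname{ReLU}(w+C_i-1)$$

are ReLU networks of polynomial size. Where $w=0$ we have $F_i=0$. Elsewhere $F_i(z)=w(z)h_i(z^*)$, where $z^*$ is the nearest point of $Z$. So $F_i$ agrees with $h_i$ on $Z$, and a single cell determines $F_i$ in a neighborhood of any given point. One head query therefore answers any query for values or input derivatives.

Suppose a polynomial-time trainer reaches the stated accuracy with non-negligible probability. Given oracle access to $f$, a polynomial-size circuit containing the data can sample the $a_i$, run the trainer, and check its accuracy. If $f$ is truly random, Assumption 2 holds, and Theorem 2 makes the acceptance probability exponentially small. This circuit distinguishes $f$ from a random function, a contradiction. □
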